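# Linear Estimators Are Minimax up to the Logarithm of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare linear and arbitrary estimators of $Bx$ from an observation $Ax+\xi$ with Gaussian noise. When $x$ lies in a box, an $\ell_p$ ball with $p\ge2$, or any other quadratically convex set, we prove that a linear estimator is minimax within a factor $2\ln\kappa+4$, where $\kappa$ is the condition number of $A^TA$. The bound holds for every $B$ and in every dimension, and its leading constant is optimal. For orthogonal designs the factor is below $1.89$. The best previous general bound, due to Juditsky and Nemirovski, grows with the dimension even when $A=I$. We also obtain a dimension-free bound for matrices of bounded spectral norm. For sets defined by $K$ arbitrary quadratic constraints, we show that the worst factor is $(2+o(1))\ln K$.

**keywords**: Minimax estimation, Linear estimators, Covariate shift, Van Trees inequality.

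## 1 Introduction

Ridge regression, smoothing splines and kernel smoothers are all linear in the responses. A classical justification for such methods is that no other method does much better in the worst case. Pinsker (1980) proved this asymptotically for ellipsoids. Donoho, Liu and MacGibbon (1990) proved that on every quadratically convex set the best linear estimator is within a factor $1.25$ of the minimax squared risk.

These theorems need the constraint, the design and the loss to be diagonal in one basis. Learning problems rarely have this form. In regression under covariate shift, for instance, the design comes from the training inputs and the loss comes from an unrelated test covariance. Juditsky and Nemirovski (2018a) removed all assumptions on the design and the loss, at the cost of a factor logarithmic in the number of constraints. For a box or an $\ell_p$ ball this number is the dimension $n$. They left open whether their bound can be substantially improved in important simple cases. To our knowledge, a dimension-free bound for arbitrary losses has since been found only for a single ellipsoid.

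In this paper we determine when the logarithm is needed. We first bound the minimax risk from below using a clipped Gaussian prior, and then build examples that match these bounds. The table lists the resulting ratios of the linear minimax risk to the minimax risk, for an arbitrary quadratic loss.

| Constraint | Design | Previous bound | Our upper bound | Our examples |
|---|---|---|---|---|
| Quadratically convex | orthogonal columns | $O(\log n)$ | $3\pi/5$ | $\pi/2-o(1)$ |
| Quadratically convex | condition number $\kappa$ | $O(\log n)$ | $2\ln\kappa+4$ | $(2-o(1))\ln\kappa$ |
| One ellipsoid | arbitrary | $4$ | $3\pi/5$ | |
| Spectral norm ball | condition number $\kappa$ | grows with dimension | $2\ln\kappa+14$ | |
| $K$ quadratic constraints | arbitrary | $O(\log K)$ | $(2+o(1))\ln K$ | $(2-o(1))\ln K$ |

## 2 Related Work

One line of work obtains constant factors by restricting the problem. Besides the diagonal results above, Donoho (1994) treats a single linear functional over any convex set. Lei, Hu and Lee (2021) study covariate shift over a Euclidean ball, with constant factors under conditions such as commuting covariances. Pathak, Wainwright and Xiao (2024) prove a factor $4$ for one ellipsoid and any quadratic loss. Their result also covers random designs, which we do not consider.

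A second line accepts logarithmic factors in exchange for generality. Javanmard and Zhang (2012) obtain $O(\log K)$ for denoising over symmetric polytopes with $K$ constraints. Juditsky and Nemirovski (2018a) allow any design, any quadratic loss and $K$ quadratic constraints, and they use the $\ell_1$ ball to show that some dependence on $K$ is necessary. Their later work (2018b, 2020) gives a factor of order $\ln(2K)$ that does not involve $A$ or $B$, and extends the theory to matrix constraints. The basic argument shrinks a Gaussian prior until it satisfies all the constraints at once. We clip each coordinate separately, and pay only for the information that clipping reveals.

Several of our tools are borrowed. The information bound is the multivariate van Trees inequality (Gill and Levit, 1995). Coordinatewise rounding of Gaussian vectors comes from quadratic optimization (Nesterov, 1998; Charikar and Wirth, 2004), and spectral truncation is used by Haagerup and Musat (2007). Our main example exploits the contrast between coordinate functions and spread-out linear forms on the Boolean cube, as in Khot and O'Donnell (2009). It also uses the decorrelating effect of a Gaussian channel (Eldan, 2020). The example for $K$ constraints is related to the random sign polytopes of Litvak et al. (2005).

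## 3 Background

We observe
$$y=Ax+\xi,\qquad \xi\sim N(0,I_m),$$
where $x$ belongs to a known compact set $\mathcal X\subset\mathbb R^n$, and we estimate $Bx$. Write $G=A^TA$, and let $|\cdot|$ be the Euclidean norm. The minimax risk is
$$R^*=\inf_F\sup_{x\in\mathcal X}\mathbb E|F(y)-Bx|^2 .$$
Restricting the infimum to $F(y)=Wy$ defines $R_{\rm lin}$. If $B^TB$ is the second moment matrix of the test inputs, the loss is the excess test error. Throughout, $\gamma$ denotes a standard normal variable.

An *ellitope* with $K$ constraints is a set
$$\mathcal X=\{x:(x^TS_1x,\dots,x^TS_Kx)\in\mathcal T\}.$$
Here the $S_k\succeq0$ are nonzero and $\sum_kS_k\succ0$. The set $\mathcal T\subset\mathbb R_+^K$ is compact and convex, contains a point with positive coordinates, and is closed under decreasing coordinates within $\mathbb R_+^K$.

We call $\mathcal X$ *quadratically convex* if $K=n$ and $x^TS_kx=x_k^2$. These are the solid, orthosymmetric, quadratically convex bodies of Donoho, Liu and MacGibbon. They include weighted $\ell_p$ balls for $2\le p\le\infty$ and their finite intersections.

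For $\Sigma\succeq0$, define
$$\varphi(\Sigma)=\min_W\Big\{\operatorname{tr}\big((B-WA)\Sigma(B-WA)^T\big)+\operatorname{tr}(WW^T)\Big\}.\tag{1}$$
This function is nonnegative, monotone and concave. For $\Sigma\succ0$ it equals $\operatorname{tr}(B(\Sigma^{-1}+G)^{-1}B^T)$. Averaging the risk of a linear estimator shows that
$$R_{\rm lin}\ge\varphi(\mathbb E\,xx^T)\quad\text{for every random }x\in\mathcal X.\tag{2}$$

Following Juditsky and Nemirovski (2018a), put
$$\mathcal Q=\{\Sigma\succeq0:(\operatorname{tr}S_k\Sigma)_k\in\mathcal T\},\qquad \mathrm{Opt}=\max_{\Sigma\in\mathcal Q}\varphi(\Sigma).$$
The set $\mathcal Q$ is convex and compact, contains $xx^T$ for all $x\in\mathcal X$, and contains a positive definite matrix. Exchanging minimum and maximum, and then using concavity, gives
$$R^*\le R_{\rm lin}\le\mathrm{Opt}=\sup_{\Sigma\in\mathcal Q,\ \Sigma\succ0}\varphi(\Sigma).\tag{3}$$

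If $\Sigma$ is a maximizer, the generalized ridge estimator $B\Sigma A^T(A\Sigma A^T+I)^{-1}y$ has worst-case risk at most $\mathrm{Opt}$. All our upper bounds control $\mathrm{Opt}$, so they apply to this estimator, which is obtained by convex programming.

## 4 Near-Optimality

### 4.1 The Score as a Control Variate

Consider the gradient of the joint log density with respect to a latent parameter. It has conditional mean zero given the data, so its covariance with the estimation error is the same for all estimators. Projecting the error on it gives a lower bound on the risk. We need the following form of this classical argument.

**Proposition 4.1** (Van Trees bound). *Let $u\in\mathbb R^n$ have a density $q$ proportional to $\chi^2$ times a nondegenerate centered Gaussian density, where $\chi$ is bounded and Lipschitz. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be Lipschitz, with Jacobian $\Phi'$ and with $\Phi(u)\in\mathcal X$ almost surely. Put*
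$$J=\mathbb E[\nabla\ln q\,(\nabla\ln q)^T],\qquad M=\mathbb E\,\Phi'(u).$$
*Then, for every positive definite $H\succeq J+\mathbb E[\Phi'^TG\Phi']$,*
$$R^*\ge\operatorname{tr}(BMH^{-1}M^TB^T).$$

*Proof.* See Section 7.1.

### 4.2 Clipping, conditioning and optimality

Let $\kappa(A)$ be the smallest $\kappa\ge1$ such that
$$D\preceq G\preceq\kappa D\quad\text{for some diagonal }D\succeq0,$$
with $\kappa(A)=\infty$ if there is none. It is at most the usual condition number of $G$, and it does not change when the features are rescaled. It equals $1$ when the columns of $A$ are orthogonal, even if some of them vanish.

**Proposition 4.2** (Dimension-free near-optimality). *Let $\mathcal X$ be quadratically convex and $\kappa(A)<\infty$. For every $B$,*
$$R_{\rm lin}\le\mathrm{Opt}\le\big(2\ln\kappa(A)+4\big)R^*.$$
*If $\kappa(A)=1$, the factor can be replaced by $3\pi/5<1.89$.*

*Proof.* See Section 7.2.

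The reason for the logarithm is as follows. Clip each coordinate of a Gaussian prior at $t$ standard deviations and divide by $t$. The result lies in $\mathcal X$, and the division costs a factor $t^2$. A given coordinate is clipped with probability about $e^{-t^2/2}$, and the design can amplify the information in this event by at most $\kappa$. So $t^2\approx2\ln\kappa$ suffices, however many coordinates there are.

**Remark 4.1.** If $\mathcal X$ is a centered ellipsoid, a linear change of variables turns it into the unit ball and makes $G$ diagonal. Hence $R_{\rm lin}\le\frac{3\pi}5R^*$ for every ellipsoid and all $A$ and $B$.

### 4.3 Matrices and general ellitopes

For matrices we clip the spectrum. The mean Jacobian is then no longer a multiple of the identity, but the resulting error can be bounded by a small multiple of $\mathrm{Opt}$ itself.

**Proposition 4.3** (Spectral norm ball). *Let $\mathcal X$ be the unit ball of the spectral norm in a space of symmetric or rectangular real matrices, with the Frobenius inner product. Suppose $\lambda I\preceq G\preceq\kappa\lambda I$ for some $\lambda>0$. For every $B$,*
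$$R_{\rm lin}\le(2\ln\kappa+14)R^*.$$

*Proof.* See Section 7.3.

For an arbitrary ellitope and design, we apply a smooth cutoff to the Gaussian density.

**Proposition 4.4** (General ellitopes). *For every ellitope with $K$ constraints, all $A$ and $B$, and every $p\in(0,1)$,*
$$R_{\rm lin}\le\mathrm{Opt}\le\frac{(1+2\sqrt p)^2}{1-p}\Big(2+\sqrt{2\ln(K/p)}\Big)^2R^*.$$
*With $p=1/\ln(3K)$, the factor is $(2+o(1))\ln K$.*

*Proof.* See Section 7.4.

## 5 The Price of Linearity

We now show that these bounds describe a real advantage of nonlinear estimators. Let $\Gamma(n,\kappa)$ be the supremum of $R_{\rm lin}/R^*$ over quadratically convex sets of dimension at most $n$, designs with $\kappa(A)\le\kappa$, and all $B\ne0$. Write $\Gamma(\infty,\kappa)=\sup_n\Gamma(n,\kappa)$.

**Proposition 5.1** (Sharp dependence on conditioning). *We have*
$$\Gamma(\infty,\kappa)=(2+o(1))\ln\kappa\quad(\kappa\to\infty),\qquad\frac\pi2\le\Gamma(\infty,1)\le\frac{3\pi}5.$$
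*Both lower bounds hold for cubes.*

*Proof.* See Section 7.5.

In particular, the classical constant $1.25$ fails for non-diagonal losses, even for a cube observed in white noise.

**Proposition 5.2** (Sharp dependence on the number of constraints). *The supremum of $R_{\rm lin}/R^*$ over ellitopes with at most $K$ constraints, all $A$ and all $B\neq0$ is $(2+o(1))\ln K$. The lower bound holds with $B=I$ and $A$ a multiple of $I$.*

*Proof.* See Section 7.6.

Thus Proposition 4.2 cannot be extended to all ellitopes. For quadratically convex sets, the last result shows that only the smaller of $n$ and $\kappa$ matters.

**Proposition 5.3** (Joint rate). *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $\kappa\ge1$,*
$$c\ln\big(2\min(n,\kappa)\big)\le\Gamma(n,\kappa)\le C\ln\big(2\min(n,\kappa)\big).$$

*Proof.* See Section 7.7.

## 6 Conclusion

On quadratically convex sets, a generalized ridge estimator is within a constant of minimax for every quadratic loss, as long as the design is well conditioned. Nonlinear estimators can gain a large factor only when both the dimension and the condition number are large. We have found the order of this gain, and its leading constant when the dimension is unrestricted. Two constants remain undetermined: the exact value of $\Gamma(\infty,1)$, and the leading constant of $\Gamma(n,\kappa)$ when $n$ is restricted as well.

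## References

- Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319.
- Charikar, M. and Wirth, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.
- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Haagerup, U. and Musat, M. (2007). On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.* 250.
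- Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.
- Javanmard, A. and Zhang, L. (2012). The minimax risk of truncated series estimators for symmetric convex polytopes. *ISIT*.
- Juditsky, A. and Nemirovski, A. (2018a). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46. arXiv:1602.01355.
- Juditsky, A. and Nemirovski, A. (2018b). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.* 1. arXiv:1704.00835.
- Juditsky, A. and Nemirovski, A. (2020). *Statistical Inference via Convex Optimization*. Princeton University Press.
- Khot, S. and O'Donnell, R. (2009). SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing* 5.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lei, Q., Hu, W. and Lee, J. (2021). Near-optimal linear regression under distribution shift. *ICML*.
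- Litvak, A., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195.
- Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9.
- Pathak, R., Wainwright, M. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* 52.
- Payaró, M. and Palomar, D. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55.
- Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

## 7 Appendix

### 7.1 Proof of proposition 4.1

Let $x=\Phi(u)$, and let $q(u,y)$ be the joint density of $(u,y)$. Define
$$e=-\nabla_u\ln q(u,y)=-\nabla\ln q(u)-\Phi'(u)^TA^T\xi .$$
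Since $\xi$ is centered and independent of $u$,
$$\mathbb E\,ee^T=J+\mathbb E[\Phi'^TG\Phi']\preceq H.$$

The joint density is locally Lipschitz in $u$, and both it and its gradient have Gaussian decay. Integration by parts in $u$ therefore gives $\mathbb E[e\mid y]=0$ and $\mathbb E[xe^T]=M$.

Let $F$ have finite worst-case risk and put $Z=Bx-F(y)$. Then $\mathbb E[Ze^T]=BM$, so
$$0\le\mathbb E|Z-BMH^{-1}e|^2\le\mathbb E|Z|^2-\operatorname{tr}(BMH^{-1}M^TB^T).$$
Finally, $\mathbb E|Z|^2$ is at most the worst-case risk of $F$. ∎

### 7.2 Proof of proposition 4.2

Write $\kappa=\kappa(A)$. Let $f:\mathbb R\to[-1,1]$ be Lipschitz, and put $\alpha=\mathbb Ef'(\gamma)$ and $\nu=\operatorname{Var}f'(\gamma)$. We first show that
$$\alpha^2+\kappa\nu\le1\quad\Longrightarrow\quad R^*\ge\alpha^2\,\mathrm{Opt}.\tag{4}$$

Fix a positive definite $\Sigma\in\mathcal Q$ and let $\tau_i=\sqrt{\Sigma_{ii}}$. Take $u\sim N(0,\Sigma)$ and $\Phi(u)_i=\tau_if(u_i/\tau_i)$. Since $\Phi(u)_i^2\le\Sigma_{ii}$, we have $\Phi(u)\in\mathcal X$.

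Each $u_i/\tau_i$ is standard normal. Hence $\Phi'=\alpha I+\Delta$, where $\Delta$ is diagonal, $\mathbb E\Delta=0$ and $\mathbb E\Delta^2=\nu I$. Since $\Delta$ commutes with $D$,
$$\mathbb E[\Phi'G\Phi']=\alpha^2G+\mathbb E[\Delta G\Delta]\preceq\alpha^2G+\kappa\,\mathbb E[\Delta D\Delta]=\alpha^2G+\kappa\nu D\preceq G.$$
Proposition 4.1, with $M=\alpha I$ and $H=\Sigma^{-1}+G$, gives $R^*\ge\alpha^2\varphi(\Sigma)$. Now (4) follows from (3).

**General $\kappa$.** Let $t^2=2\ln\kappa+2$ and $f(v)=\max(-1,\min(1,v/t))$. Put
$$p=\mathbb P(|\gamma|>t)\le\sqrt{2/\pi}\,t^{-1}e^{-t^2/2}\le0.57e^{-t^2/2}\le0.21/\kappa .$$
Then $\alpha=(1-p)/t$ and $\nu=p(1-p)/t^2$, so $\alpha^2+\kappa\nu\le1.21/t^2\le1$.

We have $(1-p)^{-2}\le1+3p$ on $[0,0.21]$, and $t^2e^{-t^2/2}\le2/e$. Therefore
$$\alpha^{-2}\le t^2+3t^2p\le t^2+2=2\ln\kappa+4 .$$

**The case $\kappa=1$.** Let $f(v)=\operatorname{erf}(\sqrt{5/2}\,v)$, so that $f'(v)=\sqrt{10/\pi}\,e^{-5v^2/2}$. Then
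$$\alpha^2=\frac5{3\pi},\qquad\alpha^2+\nu=\mathbb Ef'(\gamma)^2=\frac{10}{\pi\sqrt{11}}<1,$$
and (4) applies. ∎

### 7.3 Proof of proposition 4.3

We identify a rectangular matrix $x$ with $\begin{pmatrix}0&x\\x^T&0\end{pmatrix}$. This preserves the spectral norm and the condition number of $G$, and odd matrix functions preserve this block form. We may therefore work in a space of symmetric matrices.

Let $\mathcal Q$ be the set of covariances $\Sigma$ for which the random matrix $U\sim N(0,\Sigma)$ satisfies $\mathbb EU^2\preceq I$. This set has the properties listed before (3), so (3) holds. Fix a positive definite $\Sigma\in\mathcal Q$, and put
$$t^2=2\ln\kappa+6,\qquad p=2e^{-t^2/2}<0.1/\kappa,\qquad\rho(v)=\operatorname{sign}(v)(|v|-t)_+ .$$

**Tails.** Write $U=\sum_i\gamma_iE_i$ with independent standard normal $\gamma_i$ and $\sum_iE_i^2\preceq I$. Wick's formula expresses $\mathbb EU^{2k}$ as a sum over $(2k-1)!!$ pairings. Each pairing contributes $\sum E_{i_1}\cdots E_{i_{2k}}$, with paired indices equal.

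Such a contribution has norm at most $1$ (Buchholz, 2001). Indeed, it is a product of $2k$ operators. Each is the block column $(E_i)_i$, which opens an index, or the block row, which closes one, tensored with the identity on the other open indices. All of these have norm at most $1$.

It follows that $\mathbb E\cosh(tU)\preceq e^{t^2/2}I$. Both $\mathbf 1\{|v|>t\}$ and $\rho(v)^2$ are at most $e^{t(|v|-t)}\le2e^{-t^2}\cosh(tv)$. With the spectral projector $\Pi=\mathbf 1\{|U|>t\}$, we obtain
$$\mathbb E\Pi\preceq pI,\qquad\mathbb E\rho(U)^2\preceq pI.\tag{5}$$

**Information.** The map $\Phi(U)=(U-\rho(U))/t$ takes values in $\mathcal X$ and is Lipschitz in Frobenius norm. Let $\Delta$ be the derivative of $U\mapsto\rho(U)$, which exists almost surely.

In an eigenbasis of $U$, the operator $\Delta$ multiplies each entry by a divided difference of $\rho$. This multiplier lies in $[0,1]$ and vanishes when both eigenvalues lie in $(-t,t)$. So $\Delta$ is self-adjoint, $\Delta^2\preceq\Delta$, and $\langle Y,\Delta Y\rangle\le2\operatorname{tr}(\Pi Y^2)$ for every $Y$. By (5), $\bar\Delta=\mathbb E\Delta$ satisfies $0\preceq\bar\Delta\preceq2pI$. Therefore
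$$t^2\,\mathbb E[\Phi'G\Phi']\preceq2G+2\,\mathbb E[\Delta G\Delta]\preceq(2+4\kappa p)G\preceq t^2G.$$
Apply Proposition 4.1 with $H=\Sigma^{-1}+G$ and $M=(I-\bar\Delta)/t$. The triangle inequality gives
$$t\sqrt{R^*}\ge\sqrt{\varphi(\Sigma)}-\|B\bar\Delta H^{-1/2}\|_F.\tag{6}$$

**The error term.** By Gaussian integration by parts, $\rho(U)-\bar\Delta U$ is uncorrelated with $U$. Hence $\mathbb E(\bar\Delta U)^2\preceq\mathbb E\rho(U)^2\preceq pI$, which means that $\Sigma'=\bar\Delta\Sigma\bar\Delta/p$ belongs to $\mathcal Q$. Also,
$$\bar\Delta G^{-1}\bar\Delta\preceq4p^2\kappa\,G^{-1}\preceq p\,G^{-1}.$$

Since $G$ is invertible, (1) can be written as
$$\varphi(\Sigma')=\min_{B_1+B_2=B}\big\{\operatorname{tr}(B_1\Sigma'B_1^T)+\operatorname{tr}(B_2G^{-1}B_2^T)\big\}.$$
The quantity $\|B\bar\Delta H^{-1/2}\|_F^2$ is the same minimum with $(B\bar\Delta,\Sigma)$ in place of $(B,\Sigma')$. Take an optimal pair $(B_1,B_2)$ for $\Sigma'$ and use the pair $(B_1\bar\Delta,B_2\bar\Delta)$ in this second minimum. We obtain
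$$\|B\bar\Delta H^{-1/2}\|_F^2\le p\,\varphi(\Sigma')\le p\,\mathrm{Opt}.$$

Taking the supremum over $\Sigma$ in (6) yields $\mathrm{Opt}\le t^2(1-\sqrt p)^{-2}R^*$. Since $p<0.1$, we have $(1-\sqrt p)^{-2}\le1+4\sqrt p$. Since $t^2\le6\sqrt\kappa$, we have $t^2\sqrt p<2$. The factor is thus at most $t^2+8=2\ln\kappa+14$. ∎

### 7.4 Proof of proposition 4.4

Fix a positive definite $\Sigma\in\mathcal Q$, and define
$$N(u)=\max_k\frac{|S_k^{1/2}\Sigma^{1/2}u|}{\sqrt{\operatorname{tr}S_k\Sigma}},\qquad t=1+\sqrt{2\ln(K/p)} .$$
Each function in the maximum is $1$-Lipschitz and has mean at most $1$ under $g\sim N(0,I)$. Gaussian concentration and a union bound give $\mathbb P(N(g)>t)\le p$.

Let $\chi=\min(1,(t+1-N)_+)$, and let $u$ have density proportional to $\chi^2$ times the standard Gaussian density. Then $\mathbb E\chi(g)^2\ge1-p$, and $|\nabla\chi|\le\mathbf 1\{N>t\}$ almost everywhere. For every unit vector $v$,
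$$v^TJv=\frac{\mathbb E\big(2\,\partial_v\chi(g)-(v\cdot g)\chi(g)\big)^2}{\mathbb E\chi(g)^2}\le\frac{(1+2\sqrt p)^2}{1-p}=:c .$$

Take $\Phi(u)=Mu$ with $M=\Sigma^{1/2}/(t+1)$. Since $N(u)\le t+1$ almost surely, $\Phi(u)\in\mathcal X$. Proposition 4.1 with $H=cI+MGM$ gives
$$R^*\ge\operatorname{tr}\Big(B\big(c(t+1)^2\Sigma^{-1}+G\big)^{-1}B^T\Big)\ge\frac{\varphi(\Sigma)}{c(t+1)^2}.$$
The result follows from (3). ∎

### 7.5 Proof of proposition 5.1

The upper bounds are Proposition 4.2. For the lower bounds, fix $\kappa\ge1$ and $\varepsilon\in(0,1)$. Until the last step, $o(1)$ refers to a parameter $d\to\infty$.

**The example.** Let $n=2^d$, and view $\mathcal X=[-1,1]^n$ as the set of functions $x:\{\pm1\}^d\to[-1,1]$. The inner product $\langle\cdot,\cdot\rangle$, its norm $\|\cdot\|$ and the norm $\|\cdot\|_1$ refer to the uniform probability on $\{\pm1\}^d$.

For $a\in\mathbb R^d$ let $\ell_a(z)=a\cdot z$, and let $P$ be the orthogonal projector on these functions. Write $x=\ell_a+w$ with $Pw=0$, so that $|a|\le1$. Set
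$$Bx=a,\qquad A=\sqrt{s/n}\,\big(P+\sqrt\kappa\,(I-P)\big),\qquad s=\varepsilon d .$$
Then $\kappa(A)\le\kappa$, and the observation is equivalent to
$$y_1=a+s^{-1/2}\xi_1,\qquad y_2=w+(\kappa s)^{-1/2}\xi_2 .$$
Here $\xi_1$ and $\xi_2$ are independent standard Gaussian vectors in $\mathbb R^d$ and in $(\ker P,\langle\cdot,\cdot\rangle)$.

Take $x(z)=z_j$ with $j$ uniform. Then $w=0$ and $\mathbb E\,aa^T=I/d$, so (2) gives
$$R_{\rm lin}\ge\frac d{d+s}=\frac1{1+\varepsilon}.\tag{7}$$

**Posterior errors are spread out.** Since $\mathcal X$ is compact, $R^*$ is the supremum of the Bayes risks. Choose a prior with Bayes risk at least $R^*-1/d$.

Let $r(s')$ be the Bayes risk when $s$ is replaced by $s'$ in $y_1$ only, and let $C_{s'}$ be the corresponding posterior covariance of $a$. The derivative formula for Gaussian channels (Payaró and Palomar, 2009), applied conditionally on $y_2$, states that
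$$r'(s')=-\mathbb E\operatorname{tr}(C_{s'}^2).$$
Since $0\le r(s')\le1$, some $s'\in[s/2,s]$ has $\mathbb E\operatorname{tr}(C_{s'}^2)\le2/s$. We work with this observation from now on. Its Bayes risk $r=r(s')$ is still at least $R^*-1/d$.

A bar denotes conditional expectation given the observation. Put $\delta=a-\bar a$, so that $|\delta|\le2$ and $r=\mathbb E|\delta|^2$. Let $\tilde\delta$ be a conditionally independent copy of $\delta$. Since $\delta=-s'^{-1/2}(\xi_1-\bar\xi_1)$,
$$\mathbb E|\delta|_\infty\le2\sqrt{2\ln(2d)/s'}\to0,\qquad\mathbb E(\delta\cdot\tilde\delta)^2=\mathbb E\operatorname{tr}(C_{s'}^2)\to0.\tag{8}$$

Define
$$\psi(v)=\operatorname{sign}(v)(|v|-1)_+,\qquad h_b=\psi\circ\ell_b\quad(b\in\mathbb R^d),\qquad\Psi(v)=\mathbb E\big(\sqrt v\,|\gamma|-1\big)_+^2 .$$
The function $\Psi$ is convex and nondecreasing on $[0,\infty)$, because the integrand is. We claim that
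$$\mathbb E\|\ell_\delta\|_1=\sqrt{2/\pi}\,\mathbb E|\delta|+o(1),\quad\mathbb E\|h_\delta\|^2=\mathbb E\Psi(|\delta|^2)+o(1),\quad\mathbb E\langle h_\delta,h_{\tilde\delta}\rangle=o(1).\tag{9}$$

To see this, consider deterministic sequences $b,\tilde b$ of length at most $2$ whose sup norms and inner product tend to zero. Pass to a subsequence along which their lengths converge. By Lindeberg's theorem, $(b\cdot z,\tilde b\cdot z)$ converges to a pair of independent centered Gaussian variables. Fourth moments are bounded and $\psi$ is odd, so the three approximations hold along such sequences. The approximation errors are uniformly bounded, so (8) implies (9).

**The case $\kappa=1$.** Since $|x(z)|\le1$,
$$r=\mathbb E[\delta\cdot a]=\mathbb E\langle\ell_\delta,x\rangle\le\mathbb E\|\ell_\delta\|_1\le\sqrt{2r/\pi}+o(1).$$
Hence $R^*\le2/\pi+o(1)$. Combining this with (7) and letting $\varepsilon\to0$ gives $\Gamma(\infty,1)\ge\pi/2$.

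**Large $\kappa$.** Let $\mathcal N$ be a $(1/\kappa)$-net of the ball of radius $2$ in $\mathbb R^d$, with $|\mathcal N|\le(5\kappa)^d$. Let $b\in\mathcal N$ be nearest to $\delta$, and put
$$L^2=\mathbb E\|h_b\|^2,\qquad\beta^2=\frac{\ln(10\kappa)}{\kappa\varepsilon}.$$
Note that $1/\kappa\le\min(\beta,\beta^2)$. Since $\psi$ is $1$-Lipschitz, $\|h_b-h_\delta\|\le1/\kappa$.

For $|v'|\le1$ we have $\psi(v)^2\le\psi(v)(v-v')$. Also $x=\bar x+\ell_\delta+(w-\bar w)$. Therefore
$$\|h_b\|^2\le\langle h_b,\ell_b-x\rangle=\langle h_b,\ell_{b-\delta}\rangle-\langle h_b,\bar x\rangle-\langle h_b,w-\bar w\rangle.\tag{10}$$
We bound the expectations of the three terms.

1. The first is at most $L/\kappa\le\beta L$.

2. For the second, use $\|\bar x\|\le1$ and $\mathbb E\|\overline{h_\delta}\|^2=\mathbb E\langle h_\delta,h_{\tilde\delta}\rangle$. By (9),
$$|\mathbb E\langle h_b,\bar x\rangle|\le1/\kappa+|\mathbb E\langle\overline{h_\delta},\bar x\rangle|\le\beta^2+o(1).$$

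3. For the third, define the seminorm $N(f)=\max|\langle h_{b'},f\rangle|/\|h_{b'}\|$, where the maximum runs over $b'\in\mathcal N$ with $h_{b'}\ne0$. Then $N(\xi_2)$ is the largest absolute value of at most $|\mathcal N|$ centered Gaussian variables of variance at most $1$. Hence
$$\mathbb EN(\xi_2)^2\le4\ln(2|\mathcal N|)\le4d\ln(10\kappa).$$
By Jensen's inequality, the same bound holds for $\bar\xi_2$. Since $w-\bar w=-(\kappa s)^{-1/2}(\xi_2-\bar\xi_2)$, Cauchy–Schwarz gives $|\mathbb E\langle h_b,w-\bar w\rangle|\le4\beta L$.

Thus (10) yields $L^2\le5\beta L+\beta^2+o(1)$. For large $d$ it follows that $L\le6\beta$ and $\mathbb E\|h_\delta\|^2\le49\beta^2$. By Jensen's inequality and (9), for large $d$,
$$\Psi(r)\le50\beta^2.\tag{11}$$

Finally, take $\varepsilon=1/\ln\kappa$, so that $50\beta^2=\kappa^{-1+o(1)}$ as $\kappa\to\infty$. Fix $\eta>0$ and let $r_0=(1+\eta)^3/(2\ln\kappa)$. Then
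$$\Psi(r_0)\ge\eta^2\,\mathbb P\Big(|\gamma|>\sqrt{2\ln\kappa/(1+\eta)}\Big)=\kappa^{-1/(1+\eta)-o(1)}.$$
For large $\kappa$ this exceeds $50\beta^2$, so (11) forces $r\le r_0$ for all large $d$. Letting $d\to\infty$ and using (7),
$$\Gamma(\infty,\kappa)\ge\frac{2\ln\kappa}{(1+\varepsilon)(1+\eta)^3}.$$
Since $\eta$ is arbitrary, the proof is complete. ∎

### 7.6 Proof of proposition 5.2

The upper bound is Proposition 4.4. For the lower bound, fix $\eta>0$ and define $t$ by $K=\exp((1+2\eta)t^2/2)$. Put
$$d=\lceil t^{10}\rceil,\qquad s=t^9,\qquad p=\tfrac12e^{-(1+\eta)t^2/2}.$$
Let $z$ be uniform on $\{\pm1\}^d$. We use two standard results.

- Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1) gives $\mathbb P(v\cdot z>t)\ge2p$ for every unit vector $v$, provided $t$ is large enough and $t|v|_\infty$ is small enough in terms of $\eta$.
- The $\varepsilon$-net theorem (Haussler and Welzl, 1987) gives a set $\mathcal Z\subset\{\pm1\}^d$ of size $O((d/p)\ln(d/p))$ that meets every open halfspace of probability at least $p$.

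For large $K$ we have $|\mathcal Z|+1\le K$. Take $A=\sqrt s\,I$, $B=I$ and
$$\mathcal X=\{x\in\mathbb R^d:|x|\le1,\ |x\cdot z|\le1\text{ for all }z\in\mathcal Z\}.$$
This ellitope contains the standard basis vectors, so (2) gives $R_{\rm lin}\ge d/(d+s)=1-o(1)$.

Let $x\in\mathcal X$, and obtain $b$ from $x$ by setting to zero the coordinates with $|x_j|>t^{-3}$. There are at most $t^6$ such coordinates.

We claim that $|b|\le1/t$. Otherwise $v=b/|b|$ satisfies $|v|_\infty\le t^{-2}$, so $\mathbb P(b\cdot z>1)\ge2p$. The variable $(x-b)\cdot z$ is symmetric and independent of $b\cdot z$, so $\mathbb P(x\cdot z>1)\ge p$. Some $z\in\mathcal Z$ then satisfies $x\cdot z>1$, a contradiction.

Now soft threshold $y/\sqrt s$ at level $\sqrt{2\ln d/s}$. By the standard bound of Donoho and Johnstone (1994), the risk in coordinate $j$ is at most
$$\frac1{ds}+\min\Big(x_j^2,\frac{1+2\ln d}s\Big).$$
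Summing over $j$ gives
$$R^*\le\frac1s+\frac1{t^2}+\frac{t^6(1+2\ln d)}s=\frac{1+o(1)}{t^2}.$$
Hence $R_{\rm lin}/R^*\ge(1-o(1))\,2\ln K/(1+2\eta)$, and $\eta$ is arbitrary. ∎

### 7.7 Proof of proposition 5.3

The upper bound follows from Proposition 4.2 and from Proposition 4.4 with $K=n$ and $p=1/2$.

Since $\Gamma\ge1$, for the lower bound we may assume that $d=\lfloor\log_{25}\min(n,\kappa)\rfloor\ge1$. Let the rows of $V\in\mathbb R^{k\times d}$ form a $\frac12$-net of the unit sphere, with $k\le5^d$. Then $|a|\le2|Va|_\infty$ for all $a\in\mathbb R^d$. With $V^+$ the pseudoinverse, take
$$\mathcal X=[-1,1]^k,\qquad B=V^+,\qquad P=VV^+,\qquad A=k^{-1/2}P+k^{1/2}(I-P).$$
The dimension is $k\le n$, and $\kappa(A)\le k^2\le\kappa$.

**A nonlinear estimator.** Put $a=Bx$ and
$$\hat w=k^{-1/2}(I-P)y=(I-P)x+\zeta,$$
where $\mathbb E|\zeta|^2\le1$. Let $\hat a$ minimize $|\hat w+V\hat a|_\infty$. Since $\hat w+Va=x+\zeta$,
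$$|\hat a-a|\le2|V(\hat a-a)|_\infty\le4(1+|\zeta|).$$
Thus $R^*\le64$.

**Linear estimators.** Following Nesterov (1998), take $x=\operatorname{sign}(Vg)$ with $g\sim N(0,I_d)$. Then $\mathbb E\,xg^T=\sqrt{2/\pi}\,V$, so $\mathbb E\,xx^T\succeq\frac2\pi VV^T$. By (2), monotonicity and concavity,
$$R_{\rm lin}\ge\frac2\pi\varphi(VV^T)=\frac2\pi\operatorname{tr}\big((I+V^TGV)^{-1}\big)\ge\frac d\pi,$$
because $V^TGV=V^TV/k\preceq I$. Hence $\Gamma(n,\kappa)\ge d/(64\pi)$. ∎
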